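\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Arow}{\mathcal{A}_{\mathrm{row}}}
\newcommand{\Aop}{\mathcal{A}_{\mathrm{op}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{The exact price of robustness for nonlinear Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian planted submatrix of signal strength $\beta$ is found by the top eigenvector when $\beta>1$, by the nonlinear Laplacians of Ma and Kunisky when $\beta>0.76$, and by message passing when $\beta>1/\sqrt e$. We determine how much of this gain survives an adversary. Suppose each hidden vertex may move its row of the matrix by Euclidean distance $c$, in units of the noise in one entry. We show that the threshold becomes
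\[ \beta_*(c)=\exp\big(-\tfrac12(1-c)_+^2\big). \]
Above it, a nonlinear Laplacian of bounded depth succeeds against every attack. Below it, no deformation of the input computed from a small polynomial number of matrix--vector products has a robustly informative top eigenvector, and a low-degree lower bound holds at the same threshold. Deterministic message passing needs strictly more signal for every $c>0$. For perturbations bounded only in operator norm, we find the exact threshold of the original nonlinear Laplacians. They improve on the top eigenvector up to perturbations of norm $\sqrt p$, where $p$ is the density of the hidden set, and our lower bounds show that this radius is sharp, constant included.
\end{abstract}

\section{Introduction}

One attraction of principal component analysis (PCA) is its stability: an outlier eigenvector is unaffected by perturbations of vanishing operator norm. Algorithms that use prior information can find weaker signals than PCA does. We ask how much stability they must give up in exchange, in the following model.

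\begin{defn}[Gaussian Planted Submatrix]
Fix $a\in(0,1/2)$ and $\beta>0$. Let $n^a\le k\le n^{1-a}$ and $p=k/n$. Include each $i\in[n]$ in $S$ independently with probability $p$. Write $s$ for the indicator vector of $S$ and $x=s/\|s\|$. The observation is
\[ Y=\frac{\beta}{k}ss^\top+W, \]
where $W$ is an independent GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it.
\end{defn}

The top eigenvector of $Y$ correlates with $x$ exactly when $\beta>1$ \cite{FP}. Ma and Kunisky \cite{MK} showed that the \emph{nonlinear Laplacian} $Y+\diag(\sigma(Y\one))$, compressed to $\one^\perp$, lowers this to $0.76$ for a numerically tuned $\sigma$. Message passing reaches $1/\sqrt e\approx0.61$ \cite{DM,HWX}. Among the reasons given in \cite{MK} for preferring the spectral approach is that matrix perturbation inequalities make it robust.

For a nonlinear Laplacian, those inequalities only cover perturbations with $\|\Delta\|\ll n^{-1/2}$, because $\|\diag(\Delta\one)\|$ can be as large as $\sqrt n\|\Delta\|$. We will see that the true scale is $\sqrt p$. We consider two adversaries at this scale. Both know $S$, $Y$ and the algorithm, and replace $Y$ by $M=Y+\Delta$.

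\begin{defn}[Attacks]
For $c>0$, define two sets of symmetric matrices.
\begin{itemize}
\item \textbf{Camouflage:} $\Delta\in\Arow(c)$ if each row of $\Delta$ indexed by $S$ has Euclidean norm at most $c/\sqrt n$, and the remaining block has operator norm $\|\Delta_{S^cS^c}\|\le c/\sqrt n$.
\item \textbf{Operator norm:} $\Delta\in\Aop(c)$ if $\|\Delta\|\le c\sqrt p$.
\end{itemize}
A unit-vector-valued estimator $\hat x$ \emph{withstands} a class $\A$ if, for some $\delta>0$, with high probability $|\ip{\hat x(Y+\Delta)}{x}|\ge\delta$ for all $\Delta\in\A$. It is \emph{defeated} by $\A$ if some random $\Delta$, lying in $\A$ with high probability, makes $\ip{\hat x(Y+\Delta)}{x}\to0$ in probability.
\end{defn}

Camouflage models a group whose members adjust their own interactions to avoid notice. The adjustment is tiny, since a row of $Y$ has norm about $1$. Every attack in either class has norm $O(\sqrt p)=o(1)$, so PCA withstands both whenever $\beta>1$.

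\subsection{Summary of contributions}

Our main result is the threshold $\beta_*(c)=e^{-(1-c)_+^2/2}$ for camouflage, which joins the message passing and PCA thresholds as $c$ goes from $0$ to $1$. Nonlinear Laplacians with a few rounds of preprocessing attain it (Theorem~\ref{thm:upper}). No algorithm in a much larger spectral class improves on it, and deterministic iterative methods cannot reach it (Theorem~\ref{thm:lower}). For general efficient algorithms we give matching low-degree evidence (Theorem~\ref{thm:lowdeg}).

For operator norm attacks, we determine the exact threshold of the algorithms of \cite{MK} (Theorem~\ref{thm:op}). They beat PCA precisely when $c<1$, and nothing in the larger class does so when $c\ge1$ (Corollary~\ref{cor:radius}).

\subsection{Classes of algorithms}

\begin{defn}[Nonlinear Laplacian of depth $T$]\label{def:lap}
Given bounded functions $f_1,\dots,f_{T-1},\sigma$ and numbers $b_t$, start from $u^{-1}=0$ and $u^0=\one$, and compute
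\begin{equation}\label{eq:amp}
z^{t+1}=Mu^t-b_tu^{t-1},\qquad u^{t}=f_t(z^t).
\end{equation}
Output the top eigenvector of the compression of $L=M+\diag(\sigma(z^T))$ to $\{u^0,\dots,u^{T-1}\}^\perp$.
\end{defn}

Functions act entrywise. Depth one is the compressed $\sigma$-Laplacian of \cite{MK}, and larger depths are instances of the richer diagonals proposed at the end of that paper.

\begin{defn}[Iterative and assisted spectral algorithms]
Consider a deterministic procedure that adaptively chooses at most $n^{a/3}$ vectors $q_j$ and observes the products $Mq_j$. An \emph{iterative algorithm} then outputs a unit vector. An \emph{assisted spectral algorithm} instead chooses a symmetric matrix $B$ and outputs a top eigenvector of $M+B$. All choices are arbitrary measurable functions of the observed products.
\end{defn}

Iterative algorithms include approximate message passing (AMP) with any denoisers and any fixed initialization. The matrix $B$ need not be diagonal or bounded. In particular, on inputs with $\|M\|<n$, Definition~\ref{def:lap} is the assisted spectral algorithm with $B=\Pi L\Pi-M-(n+\|\sigma\|_\infty)(I-\Pi)$, where $\Pi$ projects away from the queries.

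\subsection{The threshold under camouflage}

\begin{thm}[Robust algorithm]\label{thm:upper}
If $\beta>\beta_*(c)=e^{-(1-c)_+^2/2}$, then some nonlinear Laplacian withstands $\Arow(c)$. Its depth and nonlinearities depend only on $\beta$ and $c$, and the nonlinearities are bounded, increasing and Lipschitz.
\end{thm}

\begin{thm}[Lower bounds]\label{thm:lower}
Let $c>0$ and $\A=\Arow(c)\cap\Aop(c)$.
\begin{enumerate}
\item If $\beta<\beta_*(c)$, then $\A$ defeats every assisted spectral algorithm.
\item If $\beta<\beta_{\mathrm{it}}(c):=\max_{\theta\ge0}(\theta+c)e^{-\theta^2/2}$, then $\A$ defeats every iterative algorithm.
\end{enumerate}
\end{thm}

We always have $\beta_{\mathrm{it}}(c)>\beta_*(c)$: at $\theta=(1-c)_+$, the function being maximized is at least $\beta_*(c)$ and has positive derivative. For example, $\beta_*(3/4)\approx0.969$ and $\beta_{\mathrm{it}}(3/4)\approx1.135$. At this budget a nonlinear Laplacian is better than PCA, and deterministic AMP is worse. The separation uses that the attacker can predict the queries; it does not apply to power iteration from a secret random start.

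The next result uses one attack for all algorithms, randomized or not.

\begin{thm}[Low-degree hardness]\label{thm:lowdeg}
Let $c>0$, $\beta<\beta_*(c)$ and $k/\sqrt n\to\infty$. There are random matrices $M_0,M_1$ and side information $Z$, coupled with $(S,Y)$, with the following properties.
\begin{enumerate}
\item With high probability $M_1-Y\in\Arow(c)\cap\Aop(c)$.
\item Let $D=o(k^2/n)$. With high probability over $Z$, every polynomial $F$ of degree at most $D$ satisfies
$|\E[F(M_1)\mid Z]|\le C\,\E[F(M_0)^2\mid Z]^{1/2}$, where $C=C(\beta,c)$.
\item Any estimator with $|\ip{\hat x(M_1)}{x}|\ge\delta>0$ with high probability yields, in $O(n^2)$ further time, a test between $M_0$ and $M_1$ whose error probabilities vanish.
\end{enumerate}
\end{thm}

Part 2 is the usual low-degree evidence \cite{KWB} that no efficient test as in Part 3 exists. It is not a proof of hardness for all polynomial-time algorithms.

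\subsection{Operator norm attacks on the original algorithm}

Let $\gamma=\N(0,1)$, let $\mathcal W_2$ be the quadratic Wasserstein distance, and define
\[ \Phi_c(\beta)=\inf\Big\{\Big\|\frac{d\nu}{d\gamma}\Big\|_{L^2(\gamma)}:\ \mathcal W_2\big(\nu,\N(\beta,1)\big)\le c\Big\}. \]
The norm is infinite when $\nu$ has no density.

\begin{thm}[Depth one]\label{thm:op}
Let $c>0$. If $\beta\Phi_c(\beta)>1$, then some depth-one nonlinear Laplacian, with $\sigma$ bounded and Lipschitz, withstands $\Aop(c)$. If $\beta\Phi_c(\beta)<1$, then $\Aop(c)$ defeats every assisted spectral algorithm whose only query is $\one$.
\end{thm}

As a check, at $c=0$ the first condition reads $\beta e^{\beta^2/2}>1$, or $\beta>0.753\ldots$, in line with the value $0.755$ found numerically in \cite{MK}.

\begin{cor}[The critical radius is $\sqrt p$]\label{cor:radius}
If $c\ge1$ and $\beta<1$, then $\Aop(c)$ defeats every assisted spectral algorithm. If $c<1$, there are $\beta_1(c)<1$ and an increasing $\sigma$ whose depth-one nonlinear Laplacian withstands $\Aop(c)$ for all $\beta>\beta_1(c)$. One may take
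\[ \beta_1(c)=\beta_*(c)+O\big((1-c)^3\big)\quad\text{as }c\uparrow1. \]
\end{cor}

Since $1-\beta_*(c)\sim(1-c)^2/2$, near the critical radius the degree vector alone gives asymptotically all of the possible gain over PCA.

\subsection{Proof techniques}

Suppose the coordinates of $z^t$ have mean $\mu$ on $S$ and $0$ elsewhere, with unit variance. Camouflage can lower the mean to $\mu-c$. The best nonlinearity then produces the mean $\beta e^{(\mu-c)_+^2/2}$ in the next round. Message passing needs this recursion to diverge. A nonlinear Laplacian has an outlier as soon as the recursion passes $1$, which gives $\beta_*(c)$. The main work is to show that the attacker gains nothing by sending its perturbation out of $S$ and back through the noise. We linearize the iteration around its run on $S^c$ and show that these echoes cancel in operator norm.

For the lower bound, the obvious attack centers $s$ by subtracting $p\one$. This costs $c=\beta$. Our attack is cheaper and depends on the noise. It deliberately reveals a Gaussian observation $Z$ of $s$, of strength $\theta$, and centers $s$ at its posterior mean. We couple $Z$ to $W$ so that the noise supplies part of this centering, reducing the cost to $|\beta e^{\theta^2/2}-\theta|$. Given $Z$, what remains is exactly a spike with independent centered entries, of effective strength $\beta e^{\theta^2/2}$. The cost equals $c$ and the strength equals $1$ at $\theta=1-c$ and $\beta=\beta_*(c)$.

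\subsection{Related work}

\paragraph{Thresholds without an adversary}
The exponential nonlinearity and the recursion $\mu\mapsto\beta e^{\mu^2/2}$ are from \cite{DM,HWX}. Sohn and Wein \cite{SW} proved the matching low-degree bound for estimation. For centered priors, the role of the PCA threshold is known from \cite{LKZ,KWB}, and the degree scale $k^2/n$ from \cite{DKWB}. A condition such as $k\gg\sqrt n$ is to be expected in Theorem~\ref{thm:lowdeg}, since for cliques of order $\sqrt n$ more running time buys a better constant \cite{AKS,KM}.

\paragraph{Robust inference}
The closest work we know is that of d'Orsi, Kothari, Novikov and Steurer \cite{dKNS}. They study sparse PCA in the spiked covariance model under perturbations with bounded column norms, and exhibit a price of robustness at the level of rates. Our results concern sharp constants and directional information. Moitra, Perry and Wein \cite{MPW} showed that a monotone adversary shifts the threshold of community detection. Ivkov and Schramm \cite{IS1,IS2} make AMP robust to the corruption of a principal minor of linear size; here such a corruption could erase the signal. Wasserstein balls were used for robust testing in \cite{GXXX}, and we borrow the word camouflage from \cite{Hooi}.

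\paragraph{Methods}
We use Bolthausen's Gaussian conditioning \cite{Bolt} and the second moment approach to spectral lower bounds of \cite{MRZ,PWBM}. As in \cite{MK}, we control eigenvectors by varying the strength of the spike. Hiding a direction from predictable queries is the resisting oracle idea of \cite{NY}.

\section{Preliminaries}

\subsection{Notation}

We write $\lambda_1$ for the top eigenvalue and $g$ for a standard Gaussian variable. ``With high probability'' (w.h.p.) means with probability tending to one. For random $X$, we write $X=O(a_n)$ if $\|X\|\le Ca_n$ w.h.p.\ for a constant $C$, and $X=o(a_n)$ if $\|X\|/a_n\to0$ in probability. Thus $|S|=k+o(k)$ and $W=O(1)$. Set
\[ m=\lceil\sqrt{kn}\rceil,\qquad A=W_{S^cS^c},\qquad G=W_{S^cS}. \]
Note that $k\ll m\ll n$. A function $f$ is \emph{admissible} if it is smooth, $f,f',f''$ are bounded, and $\inf f>0$.

\subsection{Random matrix theory}

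For a fixed symmetric $B$ and projection $\Pi$, Gaussian concentration gives
\begin{equation}\label{eq:conc}
\mathbb P\big(|\lambda_1(B+\Pi W\Pi)-\E\lambda_1(B+\Pi W\Pi)|>t\big)\le2e^{-nt^2/4}.
\end{equation}

\begin{lemma}[Conditioning]\label{lem:cond}
Suppose products $Wq_j$ are queried adaptively, and let $\Pi$ project onto the orthogonal complement of the queries. On an extended probability space there is a GOE matrix $W'$, independent of the queries and answers, with $\Pi W\Pi=\Pi W'\Pi$.
\end{lemma}
\begin{proof}
By orthogonal invariance, $Wq_1$ is independent of the compression of $W$ to $q_1^\perp$. By induction, $\Pi W\Pi$ is conditionally distributed as the compression of a fresh GOE matrix $\widetilde W$. Take $W'=\Pi W\Pi+\widetilde W-\Pi\widetilde W\Pi$.
\end{proof}

\begin{lemma}\label{lem:sf}
For fixed $u\in(0,\infty)^n$, we have $\E\lambda_1(W-\diag(1/u))\le\frac1n\sum_iu_i$.
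\end{lemma}
\begin{proof}
For unit $v,w$ we have $\E(v^\top Wv-w^\top Ww)^2=\frac4n(1-\ip vw^2)\le\frac4n\|v-w\|^2$. By the Sudakov--Fernique inequality, the expectation is at most $\E\max_v\sum_i(2g_iv_i/\sqrt n-v_i^2/u_i)$, with $g_i$ independent standard Gaussians. The $i$th summand is at most $u_ig_i^2/n$.
\end{proof}

\begin{lemma}\label{lem:net}
Condition on $S$, and let $K=O(1)$ be a square matrix independent of $G$. Then
\[ \text{(i) } G^\top KG=\tfrac1n\Tr(K)I+o(1),\quad \text{(ii) }\max_{|U|\le m}\|(KG)_{U,\cdot}\|=o(1),\quad \text{(iii) }\max_{|U|\le m}\|W_{UU}\|=o(1). \]
\end{lemma}
\begin{proof}
Test each claim against a fixed pair of unit vectors. An error $\varepsilon$ has probability $e^{-\Omega_\varepsilon(n)}$, by the Hanson--Wright inequality for (i) and the Gaussian tail bound for (ii) and (iii). The sets $U$, together with $1/4$-nets of spheres of dimension at most $m$, give only $e^{o(n)}$ choices. Take a union bound.
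\end{proof}

\subsection{State evolution and free probability}\label{sec:se}

Fix admissible $f_1,\dots,f_T$. Assume that $f_t$ is nonconstant with $\E f_t(g)^2=1$ for $t<T$, and that $\E f_T(g)^2<1$. Set
\[ f_0=1,\qquad b_t=\E f_t'(g),\qquad \sigma=-1/f_T,\qquad \lambda_0=\E f_T(g). \]
Let $\bar z^t,\bar u^t$, for $t\le T$, be the iterates \eqref{eq:amp} run on $A$ in place of $M$. Given $S$, they are independent of $G$. With $D_t=\diag(f_t'(\bar z^t))$, define
\begin{equation}\label{eq:J}
J_{j,j}=0,\qquad J_{j+1,j}=D_{j+1},\qquad J_{t+1,j}=D_{t+1}(AJ_{t,j}-b_tJ_{t-1,j})\quad(t>j).
\end{equation}

\begin{prop}\label{prop:se}
The following limits hold in probability.
\begin{enumerate}
\item The empirical law of each $\bar z^t$ tends to $\gamma$. The Gram matrix of $(\bar u^t/\sqrt n)_{0\le t<T}$ tends to a positive definite matrix with unit diagonal.
\item $\frac1n\Tr J_{t,j}$ tends to $b_t$ if $j=t-1$, and to $0$ if $j<t-1$.
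\item The empirical spectral law of $\bar L=A-\diag(1/\bar u^T)$ tends to a law $\mu$ with compact support in $(-\infty,\lambda_0)$ and $\int(\lambda_0-\lambda)^{-1}d\mu(\lambda)=\lambda_0$.
\end{enumerate}
\end{prop}
\begin{proof}
State evolution \cite{Bolt,BM,FVRS} says that the joint empirical law of $\bar z^1,\dots,\bar z^T$ tends to that of a centered Gaussian vector $X$ with $\E X_{j+1}X_{t+1}=\E f_j(X_j)f_t(X_t)$. If $(X_1,\dots,X_t)$ is nondegenerate and $t<T$, then $1,f_1(X_1),\dots,f_t(X_t)$ are linearly independent, so $(X_1,\dots,X_{t+1})$ is nondegenerate. This gives Part 1.

By Lemma~\ref{lem:cond}, $A$ differs from a GOE matrix independent of the iterates by a matrix of bounded rank and norm. Voiculescu's asymptotic freeness theorem \cite{MS} therefore applies: mixed moments of $A$ and bounded continuous diagonal functions of the iterates tend to those of a standard semicircular element $\mathsf a$ free from the functions of $X$.

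This free product acts on $\bigoplus_{r\ge1}L^2(X)^{\otimes r}$. Functions multiply the first factor, the trace is $\ip{1}{\cdot\,1}$ for $1\in L^2(X)$, and
\[ \mathsf a(d_1\otimes\dots\otimes d_r)=1\otimes d_1\otimes\dots\otimes d_r+\E[d_1]\,d_2\otimes\dots\otimes d_r, \]
where the last term is absent for $r=1$. By induction in \eqref{eq:J}, the limit of $J_{t,j}$ sends $1$ to $f_t'(X_t)\otimes\dots\otimes f_{j+1}'(X_{j+1})$. Part 2 follows.

Finally, $\mu$ is the free convolution of the semicircle law with the law $\nu$ of $-1/f_T(g)$. Write $G_\nu$ and $G_\mu$ for the Stieltjes transforms. By \cite{Biane}, if $\omega$ lies to the right of the support of $\nu$ and $-G_\nu'(\omega)<1$, then $\omega+G_\nu(\omega)$ lies to the right of the support of $\mu$ and $G_\mu(\omega+G_\nu(\omega))=G_\nu(\omega)$. Take $\omega=0$, where $G_\nu(0)=\lambda_0$ and $-G_\nu'(0)=\E f_T(g)^2$.
\end{proof}

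\section{Analysis of nonlinear Laplacians under attack}

Keep the choices of Section~\ref{sec:se} and condition on $S$. Either $\A=\Arow(c)$, or $\A=\Aop(c)$ and $T=1$. \emph{All $O(\cdot)$ and $o(\cdot)$ terms in this section are uniform over $\Delta\in\A$.} In both cases $\Delta=O(\sqrt p)$. Let $z^t,u^t$ be the iterates on $M=Y+\Delta$, and put $\alpha_t=\ip s{u^t}/k$.

\subsection{Cancellation of echoes}

\begin{prop}\label{prop:iter}
For $0\le t<T$, we have $z^{t+1}_{S^c}=\bar z^{t+1}+O(\sqrt k)$ and
\begin{equation}\label{eq:onS}
z^{t+1}_S=G^\top\bar u^t+\beta\alpha_t\one+(\Delta u^t)_S+o(\sqrt k).
\end{equation}
\end{prop}

The vector $G^\top\bar u^t$ does not depend on $\Delta$. Given $A$, its entries are independent centered Gaussians of variance $1+o(1)$.

\begin{proof}
Let $d^t=z^t_{S^c}-\bar z^t$ and $h^t=u^t_{S^c}-\bar u^t$, so that $h^{-1}=h^0=0$. The two blocks of \eqref{eq:amp} read
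\begin{align}
d^{t+1}&=Ah^t-b_th^{t-1}+Gu^t_S+(\Delta u^t)_{S^c},\label{eq:off}\\
z_S^{t+1}&=G^\top\bar u^t+\beta\alpha_t\one+(\Delta u^t)_S+W_{SS}u_S^t+\big(G^\top h^t-b_tu_S^{t-1}\big).\notag
\end{align}
Since the $f_t$ are bounded and Lipschitz, induction gives $d^t,h^t=O(\sqrt k)$. Also $W_{SS}=o(1)$. It remains to show that
\begin{equation}\label{eq:echo}
G^\top h^t=b_tu_S^{t-1}+o(\sqrt k).
\end{equation}
Both sides vanish for $t=0$, so we may assume $\A=\Arow(c)$. Then
\[ (\Delta u^t)_{S^c}=\Delta_{S^cS^c}u^t_{S^c}+\Delta_{S^cS}u^t_S=O(1)+O(\sqrt{pk})=o(\sqrt k). \]
We prove by induction that
\begin{equation}\label{eq:lin}
h^t=\sum_{0\le j<t}J_{t,j}Gu_S^j+o(\sqrt k).
\end{equation}
If this holds up to $t$, then \eqref{eq:off} gives $d^{t+1}=\sum_{j\le t}K_jGu_S^j+o(\sqrt k)$. Here $K_t=I$ and $K_j=AJ_{t,j}-b_tJ_{t-1,j}$ for $j<t$; these matrices are bounded and independent of $G$. By Lemma~\ref{lem:net}(ii), the $m$ largest coordinates of $d^{t+1}$ in absolute value have total norm $o(\sqrt k)$. Every other coordinate is $O(\sqrt{k/m})=o(1)$. Since
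\[ |f_{t+1}(z+d)-f_{t+1}(z)-f_{t+1}'(z)d|\le C\min(|d|,d^2), \]
we get $h^{t+1}=D_{t+1}d^{t+1}+o(\sqrt k)$, which is \eqref{eq:lin} for $t+1$.

Multiply \eqref{eq:lin} by $G^\top$. Lemma~\ref{lem:net}(i) and Proposition~\ref{prop:se}(2) give \eqref{eq:echo}.
\end{proof}

\subsection{A robust outlier}

\begin{prop}\label{prop:outlier}
Suppose that for some $\varepsilon>0$, w.h.p.\ $\beta\alpha_T\ge1+\varepsilon$ for all $\Delta\in\A$. Then the nonlinear Laplacian withstands $\A$.
\end{prop}
\begin{proof}
Let $V=\{u^0,\dots,u^{T-1}\}^\perp$ and $L_0=W-\diag(1/u^T)$, so that $L=L_0+\beta xx^\top+o(1)$. Extend $\bar u^t$ by zero on $S$. Then $u^t-\bar u^t=O(\sqrt k)$. By Proposition~\ref{prop:se}(1), the projection onto $V$ is within $o(1)$ of the projection $\bar\Pi$ onto $\{\bar u^0,\dots,\bar u^{T-1}\}^\perp$.

\emph{Step 1: the noise.} We claim that
\begin{equation}\label{eq:noise}
v^\top L_0v\le\lambda_0+o(1)\quad\text{for all unit }v\in V.
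\end{equation}
Apply Lemma~\ref{lem:cond} to the queries $W\bar u^t$, $t<T$. It gives a GOE matrix $W'$, independent of $\bar u^T$, with $v^\top Wv=v^\top W'v+o(1)$ for unit $v\in V$. By Proposition~\ref{prop:iter}, there is a set $U\supseteq S$ of size at most $|S|+m$ outside which $u^T-\bar u^T$ is uniformly $o(1)$. Let $u^{(U)}$ equal $\sup f_T$ on $U$ and $\bar u^T$ elsewhere. Then
\[ v^\top L_0v\le\lambda_1\big(W'-\diag(1/u^{(U)})\big)+o(1). \]
The average entry of $u^{(U)}$ is $\lambda_0+o(1)$ for every set $U$ of this size. Lemma~\ref{lem:sf}, \eqref{eq:conc} and a union bound over the $e^{o(n)}$ sets prove \eqref{eq:noise}.

\emph{Step 2: a test vector.} Let $\chi$ be bounded and continuous, with $\chi(\lambda)=(\lambda_0-\lambda)^{-1}$ on the support of $\mu$, and let $K=\chi(\bar L)$. Put $y=u^T_S$ and define $v$ by $v_S=y$ and $v_{S^c}=KGy$. Thus $v=O(\sqrt k)$.

By Lemma~\ref{lem:net}(ii), $v$ has norm $o(\sqrt k)$ on $U\setminus S$. Hence replacing $u^T$ by $\bar u^T$ on $S^c$ changes $v^\top Lv$ by $o(k)$. Using $\sum_{i\in S}y_i^2/u_i^T=k\alpha_T$, we find
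\[ v^\top(L-\lambda_0)v=\beta k\alpha_T^2-k\alpha_T-\lambda_0\|y\|^2+y^\top G^\top\big[2K-K(\lambda_0-\bar L)K\big]Gy+o(k). \]
The bracket has normalized trace $\lambda_0+o(1)$ by Proposition~\ref{prop:se}(3). By Lemma~\ref{lem:net}(i), the third and fourth terms cancel up to $o(k)$. The expression is therefore at least $k\varepsilon/\beta-o(k)$.

The vector $G^\top K\bar u^t$ has conditionally Gaussian entries of bounded variance. So $\ip v{\bar u^t}=y^\top G^\top K\bar u^t=O(k)$, and projecting $v$ onto $V$ changes it by $o(\sqrt k)$. Thus the compression of $L$ has top eigenvalue at least $\lambda_0+\delta$, for a constant $\delta>0$. By \eqref{eq:noise}, its top eigenvector satisfies $\beta\ip{\hat x}x^2\ge\delta-o(1)$.
\end{proof}

\subsection{Choice of nonlinearities: Proof of Theorem~\ref{thm:upper}}

Among increasing, nonconstant, admissible $f$ with $\E f(g)^2=1$, the value $\E f(\theta+g)$ comes arbitrarily close to $e^{\theta_+^2/2}$. For $\theta>0$, approximate $e^{\theta z-\theta^2}$ in $L^2(\gamma)$; for $\theta\le0$, approximate the constant $1$.

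Fix $\beta'\in(\beta_*(c),\beta)$, with $\beta'>1$ if $\beta>1$. Starting from $\mu_1=\beta$, choose such functions $f_t$ successively so that
\[ \mu_{t+1}:=\beta\,\E f_t(\mu_t-c+g)\ge\beta'e^{(\mu_t-c)_+^2/2}. \]
The function $\mu e^{-(\mu-c)_+^2/2}$ increases on $[0,1]$ and equals $\beta_*(c)$ at $1$. So $\mu_{t+1}\ge(\beta'/\beta_*(c))\mu_t$ whenever $\mu_t\le1$, and there is $T\ge1$ with $\mu_{T+1}>1$. Multiply $f_T$ by a constant slightly below $1$, so that $\E f_T(g)^2<1$ and still $\mu_{T+1}>1$.

We claim that $\beta\alpha_t\ge\mu_{t+1}-o(1)$ for $t\le T$. This is clear for $t=0$. Suppose it holds for some $t<T$. For every $i\in S$,
\[ |(\Delta u^t)_i|\le c\|u^t\|/\sqrt n=c+o(1). \]
By \eqref{eq:onS}, $z_S^{t+1}$ is entrywise at least $G^\top\bar u^t+(\mu_{t+1}-c)\one$, up to a vector of norm $o(\sqrt k)$. As $f_{t+1}$ is increasing and Lipschitz, the law of large numbers gives the claim for $t+1$. Proposition~\ref{prop:outlier} completes the proof. \qed

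\section{Construction and analysis of the attack}

\subsection{Centering at a posterior mean}

\begin{prop}\label{prop:attack}
Suppose $\theta\in(0,1)$ and $|\beta e^{\theta^2/2}-\theta|<c$. Then $(S,Y)$ can be coupled with side information $Z$, and with a GOE matrix $W'$ independent of $(S,Z)$, so that the following hold.
\begin{enumerate}
\item Given $Z$, the $s_i$ are independent, with means $\pi_i$ satisfying $n\|\pi\|^2/k^2=e^{\theta^2}+o(1)$. In particular, $\xi:=(s-\pi)/\sqrt k=x+o(1)$.
\item There are a symmetric matrix $\Lambda$ and a projection $\Pi$ of bounded corank, both functions of $Z$, with this property. Put $M_0=\Lambda+\Pi W'\Pi$. For any projection $Q=Q(Z,W')$ of rank at most $2n^{a/3}$, the matrix
\[ M_Q=M_0+\beta(I-Q)\xi\xi^\top(I-Q) \]
satisfies $M_Q-Y\in\Arow(c)\cap\Aop(c)$ w.h.p.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: the side information.} Let $\beta_0=\theta e^{-\theta^2/2}$, $\tau_0=0$ and $\tau_{t+1}=\beta_0^2e^{\tau_t}$. Since $\tau e^{-\tau}$ increases on $[0,1]$, the $\tau_t$ increase strictly to $\theta^2$. Hence, as $T\to\infty$,
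\[ c_T^2:=\beta^2e^{\tau_T}-(2\beta\beta_0-\beta_0^2)e^{\tau_{T-1}}\longrightarrow(\beta-\beta_0)^2e^{\theta^2}=(\beta e^{\theta^2/2}-\theta)^2<c^2. \]
Fix $T$ with $\tilde c^2:=c_T^2+\beta^2(e^{\theta^2}-e^{\tau_T})<c^2$. Set $\kappa_t=\sqrt{\tau_t-\tau_{t-1}}$ for $t\le T$. From now on redefine $\tau_{T+1}=\theta^2$, and set $\kappa_{T+1}=\sqrt{\theta^2-\tau_T}$.

Take independent $g_1,\dots,g_{T+1}\sim\N(0,I_n)$ and a GOE matrix $W'$, all independent of $S$. Let
\[ \zeta_t=g_t+\kappa_ts,\qquad Z=(\zeta_1,\dots,\zeta_{T+1}),\qquad \ell_t=\exp\Big(\sum_{j\le t}\kappa_j\zeta_j-\frac{\tau_t}2\Big)\in\R^n. \]
By Bayes' rule, the $s_i$ are conditionally independent with means $\pi=p\ell_{T+1}/(1-p+p\ell_{T+1})$. The coordinates of the $\ell_t$ are i.i.d.\ over $i$, with bounded moments of every order. The law of large numbers and Gaussian tail bounds give, w.h.p.,
\begin{equation}\label{eq:lln}
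\tfrac1n\ip{\ell_j}{\ell_t}=e^{\tau_{\min(j,t)}}+o(1),\qquad \pi/p=\ell_{T+1}+o(\sqrt n),\qquad \|\ell_t\|_\infty,\ \|\pi/p\|_\infty\le n^{o(1)}.
\end{equation}
This proves Part 1.

Apply Gram--Schmidt to $\ell_0,\dots,\ell_{T-1}$ to get orthonormal vectors $\phi_1,\dots,\phi_T$. With $\ell_{-1}=0$, \eqref{eq:lln} shows that the vectors $(\ell_{t-1}-\ell_{t-2})/\sqrt n$, $1\le t\le T$, are asymptotically orthogonal with norms $\kappa_t/\beta_0$. Therefore
\begin{equation}\label{eq:tele}
\sum_{t\le T}\kappa_t\phi_t=\frac1{\sqrt n}\Big(\beta_0\ell_{T-1}+\sum_{t<T}\epsilon_t\ell_t\Big)\quad\text{for scalars }\epsilon_t=o(1).
\end{equation}

\emph{Step 2: the noise.} Let $\Pi_t=I-\sum_{j\le t}\phi_j\phi_j^\top$ and $\Pi=\Pi_T$. Define
\[ \Psi_t(v)=\frac1{\sqrt n}\Big(\phi_t(\Pi_tv)^\top+(\Pi_tv)\phi_t^\top+\sqrt2\ip{\phi_t}v\phi_t\phi_t^\top\Big),\qquad W=\sum_{t\le T}\Psi_t(g_t)+\Pi W'\Pi. \]
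Given $S,g_1,\dots,g_{t-1}$, the vectors $\phi_1,\dots,\phi_t$ are fixed. For a fresh GOE matrix $\widetilde W$, the matrix $\Psi_t(g_t)+\Pi_t\widetilde W\Pi_t$ then has the law of $\Pi_{t-1}\widetilde W\Pi_{t-1}$. Backward induction on $t$ shows that $W$ is GOE and independent of $S$. We use it to define $Y$.

\emph{Step 3: an identity.} Write $\Psi_t(v)=(\phi_tv^\top+v\phi_t^\top)/\sqrt n+\Gamma_t(v)$. The map $\Gamma_t$ is linear, and $\|\Gamma_t(v)\|\le4\|(I-\Pi)v\|/\sqrt n$. Let $y=s-\pi$ and, with sums over $t\le T$,
\[ r=\frac\beta k\pi-\frac1{\sqrt n}\sum_t\kappa_t\phi_t,\qquad \Lambda=\sum_t\big(\Psi_t(\zeta_t)-\kappa_t\Gamma_t(\pi)\big)-\frac\beta k\pi\pi^\top. \]
Substituting $g_t=\zeta_t-\kappa_ts$ and $ss^\top=yy^\top+\pi s^\top+s\pi^\top-\pi\pi^\top$ gives
\[ Y=M_0+\frac\beta kyy^\top+rs^\top+sr^\top-\sum_t\kappa_t\Gamma_t(y). \]
With $w=Qy$ and $\tilde r=r+\frac\beta kw$, it follows that
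\begin{equation}\label{eq:Delta}
M_Q-Y=-(\tilde rs^\top+s\tilde r^\top)+\Gamma,\qquad \Gamma=\sum_t\kappa_t\Gamma_t(y)+\frac\beta k(w\pi^\top+\pi w^\top+ww^\top).
\end{equation}

\emph{Step 4: the budget.} By \eqref{eq:lln} and \eqref{eq:tele}, $\|r\|_\infty\le n^{-1+o(1)}$ and
\[ n\|r\|^2=\tfrac1n\|\beta\ell_{T+1}-\beta_0\ell_{T-1}\|^2+o(1)=\tilde c^2+o(1). \]
Given $(Z,W')$, both $\|w\|^2$ and $\sum_{i\in S}Q_{ii}$ have mean at most $\sum_iQ_{ii}\pi_i\le pn^{a/3+o(1)}$. The same bound holds for $\|(I-\Pi)y\|^2$. So w.h.p.\ all three are at most $\eta:=pn^{2a/5}$, and $|w_i|\le\sqrt{Q_{ii}}\|w\|\le\eta$ for $i\in S$. Using $\|\pi\|=O(k/\sqrt n)$ and $n^a\le k\le n^{1-a}$, we obtain
\begin{gather*}
\sqrt n\|\Gamma\|=O(\sqrt\eta+\sqrt n\,\eta/k)=o(1),\qquad \sqrt n\|\tilde r-r\|=O(n^{a/5}/\sqrt k)=o(1),\\
\sqrt{nk}\max_{i\in S}|\tilde r_i|=O(\sqrt p\,n^{2a/5})=o(1).
\end{gather*}
The rank-two term in \eqref{eq:Delta} vanishes on $S^c\times S^c$. Its row $i\in S$ is $-(\tilde r+\tilde r_is)$, of norm $(\tilde c+o(1))/\sqrt n$. Its operator norm is $\|\tilde r\|\|s\|+|\ip{\tilde r}s|=(\tilde c+o(1))\sqrt p$. Since $\tilde c<c$, Part 2 follows.
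\end{proof}

\subsection{A subcritical spike under arbitrary deformation}

\begin{lemma}\label{lem:sub}
Let a symmetric matrix $B$, a projection $\Pi$ of corank $o(n)$ and a vector $\pi\in[0,1]^n$ be measurable with respect to a $\sigma$-field $\mathcal G$. Given $\mathcal G$, let $s_i\sim\mathrm{Ber}(\pi_i)$ and a GOE matrix $W'$ be independent, and put $\xi=(s-\pi)/\sqrt k$. Suppose w.h.p.\ $\beta^2n\|\pi\|^2/k^2\le\rho^2$, for a constant $\rho\in(0,1)$. Then for any random symmetric $E=o(1)$, every top unit eigenvector $\hat x$ of $B+\Pi W'\Pi+\beta\xi\xi^\top+E$ has $\ip{\hat x}\xi=o(1)$.
\end{lemma}
\begin{proof}
Condition on $\mathcal G$, on the event that the hypothesis holds. Fix $\beta<\beta'<\beta''<\beta/\rho$ and $\varepsilon>0$. Let $H=B+\Pi W'\Pi$ and $\omega_i=\E\xi_i^2\le\pi_i/k$. Then $\|\omega\|^2\le\rho^2/(n\beta^2)$ and $\sum_i\omega_i\le1/\beta$. We compare $\xi$ with a vector $v$ whose entries are $\pm\sqrt{\omega_i}$, with fresh independent uniform signs.

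For an independent copy $v'$, the overlap $\ip v{v'}$ is sub-Gaussian with variance proxy $\|\omega\|^2$. So the likelihood ratio of $W'+\beta''vv^\top$ with respect to $W'$ has second moment
\[ \E\exp\big(\tfrac n2\beta''^2\ip v{v'}^2\big)\le(1-n\beta''^2\|\omega\|^2)^{-1/2}=O(1). \]
By \eqref{eq:conc} and Cauchy--Schwarz, $\lambda_1(H+\beta''\Pi vv^\top\Pi)$ and $\lambda_1(H)$ both equal $\E\lambda_1(H)+o(1)$. Moreover $\E\|(I-\Pi)v\|^2\le\|\omega\|\,\|I-\Pi\|_F=o(1)$. Thus $\lambda_1(H+\beta''vv^\top)<\lambda_1(H)+\varepsilon$ w.h.p. In terms of $R=(\lambda_1(H)+\varepsilon-H)^{-1}$, this says $\beta''v^\top Rv<1$.

Given $H$, the forms $v^\top Rv$ and $\xi^\top R\xi$ have the same mean $\sum_i\omega_iR_{ii}$. Since $\|R\|\le1/\varepsilon$ and $v_i^2,\xi_i^2\le1/k$, each has variance at most $\varepsilon^{-2}(\frac1k\sum_i\omega_i+2\|\omega\|^2)=o(1)$. Hence $\beta'\xi^\top R\xi<1$ w.h.p., that is, $\lambda_1(H+\beta'\xi\xi^\top)<\lambda_1(H)+\varepsilon$. On the other hand, $\hat x^\top(H+\beta\xi\xi^\top)\hat x\ge\lambda_1(H)-2\|E\|$. Subtracting gives $(\beta'-\beta)\ip{\hat x}\xi^2\le\varepsilon+2\|E\|$, and $\varepsilon$ was arbitrary.
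\end{proof}

\subsection{Defeating the algorithms: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $\psi(\theta)=\beta e^{\theta^2/2}-\theta$. In Part 1, put $\theta_0=(1-c)_+$, so that $\beta e^{\theta_0^2/2}<1$. In Part 2, let $\theta_0$ be the maximizer defining $\beta_{\mathrm{it}}(c)$; it solves $\theta_0(\theta_0+c)=1$. In both cases $\theta_0<1$ and $\psi(\theta_0)<c$, while $\psi(0)>0$. By continuity there is $\theta\in(0,1)$ with $|\psi(\theta)|<c$, and in Part 1 we may also require $\beta e^{\theta^2/2}<1$. Apply Proposition~\ref{prop:attack} with this $\theta$.

Run the algorithm on $M_0$. Let $Q$ project onto the span of $\ker\Pi$ and the queries $q_j$. Then $Q$ is a function of $(Z,W')$, so $M_Q-Y\in\A$ w.h.p. Since $M_Qq_j=M_0q_j$ for all $j$, the algorithm makes the same queries on $M_Q$ and receives the same answers.

The output of an iterative algorithm on $M_Q$ is therefore a function of $(Z,W')$. This gives $\E\ip{\hat x}\xi^2\le1/k$, and Part 2 follows from $\xi=x+o(1)$.

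For Part 1, let $\mathcal G$ be generated by $Z$ and the products of $W'$ with a basis of $\ker\Pi$ and with the vectors $\Pi q_j$. These are adaptive queries to $W'$ that span the range of $Q$. Put $\Pi'=I-Q$. Both $B$ and $M_0-\Pi'W'\Pi'$ are $\mathcal G$-measurable, and $s$ has the same law given $\mathcal G$ as given $Z$. By Lemma~\ref{lem:cond},
\[ M_Q+B=B'+\Pi'W''\Pi'+\beta\xi\xi^\top+o(1), \]
where $B'$ is $\mathcal G$-measurable and $W''$ is GOE and independent of $(\mathcal G,S)$. Here we used $\|Q\xi\|^2\le\eta/k$. Since $\beta e^{\theta^2/2}<1$, Lemma~\ref{lem:sub} applies. \qed

\subsection{Low-degree analysis: Proof of Theorem~\ref{thm:lowdeg}}

Choose $\theta$ as for Part 1 in Section~\ref{sec:lower}, and take $Q=I-\Pi$ in Proposition~\ref{prop:attack}. This gives the first claim, with
\[ M_0=\Lambda+\Pi W'\Pi,\qquad M_1=\Lambda+\Pi(W'+\beta\xi\xi^\top)\Pi. \]

Given $Z$, these are the images of $W'$ and $W'+\beta\xi\xi^\top$ under one affine map. By the formula for the low-degree likelihood ratio in additive Gaussian models \cite{KWB},
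\begin{equation}\label{eq:ldlr}
\sup_{\deg F\le D}\frac{\E[F(M_1)\mid Z]^2}{\E[F(M_0)^2\mid Z]}\le\sum_{d=0}^D\frac1{d!}\Big(\frac{n\beta^2}2\Big)^d\,\E[X^{2d}\mid Z],
\end{equation}
where $X=\ip\xi{\xi'}$ for a conditionally independent copy $\xi'$. Fix $\beta e^{\theta^2/2}<\rho<\rho_1<1$ and set $V=\rho_1^2/(n\beta^2)$. W.h.p.\ over $Z$, the variable $X$ is a sum of independent centered terms bounded by $1/k$, with total variance at most $(\rho/\rho_1)^2V$.

For $1\le d\le D$ take $t=\sqrt{2d/V}$, which is $o(k)$. Bernstein's bound gives, for large $n$,
\[ \E[e^{\pm tX}\mid Z]\le\exp\Big(\frac{(\rho/\rho_1)^2Vt^2/2}{1-t/(3k)}\Big)\le e^d. \]
Since $X^{2d}\le(2d/(et))^{2d}e^{t|X|}$, we get $\E[X^{2d}\mid Z]\le2(2dV/e)^d$. The $d$th term of \eqref{eq:ldlr} is thus at most $2\rho_1^{2d}(d/e)^d/d!\le2\rho_1^{2d}$. This proves the second claim.

For the third, on input $M$ let $w$ keep the $m$ largest coordinates of $\hat x(M)$ in absolute value, and compare $w^\top Mw$ with $\beta\delta^2/2$. We have $M_1=W+\beta xx^\top+o(1)$ and $M_0=W+o(1)$, while $w^\top Ww=o(1)$ by Lemma~\ref{lem:net}(iii). The discarded coordinates are at most $1/\sqrt m$ in size, so $|\ip{\hat x-w}x|\le\sqrt{|S|/m}=o(1)$. The statistic is therefore $o(1)$ on $M_0$ and at least $\beta\delta^2-o(1)$ on $M_1$. \qed

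\section{Operator norm attacks}

\subsection{A transport game: Proof of Theorem~\ref{thm:op}}

\paragraph{The algorithm}
Let $\mathcal B$ be the closed $\mathcal W_2$ ball of radius $c$ about $\N(\beta,1)$. Take $T=1$ and $f_1=f$, an admissible function with $\E f(g)^2<1$. For $\Delta\in\Aop(c)$ we have $\|\Delta\one\|\le c\sqrt k$. By \eqref{eq:onS}, the empirical law of $z_S^1$ is within $\mathcal W_2$ distance $c+o(1)$ of $\N(\beta,1)$, hence within $o(1)$ of $\mathcal B$. Since $f$ is Lipschitz, Proposition~\ref{prop:outlier} applies whenever
\begin{equation}\label{eq:game}
\beta\inf_{\nu\in\mathcal B}\int f\,d\nu>1.
\end{equation}
The ball $\mathcal B$ is convex and weakly compact, and the allowed $f$ form a convex set. Sion's minimax theorem and $L^2$ duality give
\[ \sup_f\inf_{\nu\in\mathcal B}\int f\,d\nu=\inf_{\nu\in\mathcal B}\sup_f\int f\,d\nu=\Phi_c(\beta). \]
This proves the first assertion.

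\paragraph{The attack}
Suppose $\beta\Phi_c(\beta)<1$. Choose $\nu\in\mathcal B$ whose density $\ell=d\nu/d\gamma$ has $\beta\|\ell\|_{L^2(\gamma)}<1$. By mixing in a little of $\N(\beta,1)$, we may assume that $c'=\mathcal W_2(\nu,\N(\beta,1))<c$.

Generate $W=\Psi_1(g_1)+\Pi W'\Pi$ as in Step 2 of the proof of Proposition~\ref{prop:attack}, with $T=1$ and $\phi_1=\one/\sqrt n$. Then $Y\one=g_1+\beta s+o(\sqrt k)$. Set $z_i=g_{1,i}$ for $i\notin S$. For $i\in S$, independently draw $z_i\sim\nu$ in an optimal coupling with $\beta+g_{1,i}$. Then $\|z-Y\one\|=(c'+o(1))\sqrt k$. A multiple of a reflection gives a symmetric $\Delta$ with $\Delta\one=z-Y\one$ and $\|\Delta\|=\|z-Y\one\|/\sqrt n$. So $\Delta\in\Aop(c)$ w.h.p., and $M\one=z$.

Given $z$, the $s_i$ are independent with means $\pi_i=p\ell(z_i)/(1-p+p\ell(z_i))$. Each $z_i$ has density $1-p+p\ell$ with respect to $\gamma$, so for $K\ge0$,
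\[ \E\big[(\pi_i/p)^2;\ \pi_i/p>K\big]\le\frac1{1-p}\int_{\{\ell>(1-p)K\}}\ell^2\,d\gamma. \]
The variables $(\pi_i/p)^2$ are thus uniformly integrable, and the weak law of large numbers gives $n\|\pi\|^2/k^2\le\|\ell\|^2_{L^2(\gamma)}+o(1)$. In particular $\xi=(s-\pi)/\sqrt k=x+o(1)$. Finally, $B$ and $M-\Pi M\Pi$ are functions of $z$, and $\Pi M\Pi=\Pi W'\Pi+\beta\xi\xi^\top+o(1)$. Lemma~\ref{lem:sub} completes the proof. \qed

\subsection{The critical radius: Proof of Corollary~\ref{cor:radius}}

The case $c\ge1$ is Theorem~\ref{thm:lower}(1). For $c<1$ and $h\in(0,1]$, take
\[ f(z)=\frac{1+\frac12\tanh(2hz)}{\sqrt{1+h^2}}. \]
This function is admissible and increasing, and $\E f(g)^2<1$. Its numerator is $h$-Lipschitz and equals $1+hz+O(h^3|z|^3)$. For $\beta\le1$, condition \eqref{eq:game} therefore holds if
\[ \beta\big(1+h(\beta-c)-Ch^3\big)>\sqrt{1+h^2}, \]
with $C$ an absolute constant. For small $h$ this is true at $\beta=1$, hence at some $\beta_1<1$. Since $f$ is increasing, \eqref{eq:game} persists for all larger $\beta$. When $c$ is near $1$, take $h=1-c$. The inequality then holds at $\beta_1=1-h^2/2+C'h^3$ for a large constant $C'$, while $\beta_*(c)=1-h^2/2+O(h^4)$. \qed

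\section{Generalizations and future directions}

For operator norm attacks with $0<c<1$, we have not determined the best threshold over all depths. It lies between $\beta_*(c)$ and the depth-one value of Theorem~\ref{thm:op}. Such an attacker can make $(\Delta u^t)_{S^c}$ as large as $\sqrt k$ in \eqref{eq:off} and aim it to reach $S$ several rounds later, so a sharp answer should also involve the derivatives of the nonlinearities. It would likewise be interesting to find the analogous curve for the planted clique problem with a budget of edge edits, and for the non-constant signals of \cite{MK}, where an attacker can favor the heaviest coordinates.

\end{document}
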